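\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{titlesec}
\titleformat{\subsubsection}[runin]{\normalfont\bfseries}{\thesubsubsection.}{3pt}{}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fom}{\mathtt{fom}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Rates Assuming Growth Bounds Lift to Composite and Splitting Methods at the Price of Exactly One Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
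For unconstrained convex minimization with a single oracle, Grimmer showed that a convergence rate proved under a growth bound of order $p$ implies a general rate: one replaces the growth constant by $\epsilon/D^p$. We ask whether rates also lift for methods that access a sum one term at a time. They do, but with a different output and a different constant. For any deterministic method that is not told the optimal value, minimizing a known convex function plus any number of H\"older smooth summands, the growth constant can be replaced by a multiple of $\epsilon/(D^p\log(1/\epsilon))$. The guarantee holds at a point computed from the method's own oracle answers. No choice of output removes the logarithm, already for one regularizer, one constraint, or two smooth summands. We also show that the original lifting theorem is false as stated for constrained smooth problems. Our result is its sharp replacement.
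\end{abstract}

\section{Introduction}
Many first-order methods do not treat their objective as one black box. Proximal gradient methods handle a regularizer exactly and linearize the rest. Incremental and decentralized methods query one summand at a time, and operator splitting methods apply a separate proximal map to each term. Such methods are often analyzed under a growth bound on the whole objective, since this gives linear convergence without strong convexity~\cite{DL,NNG,Zhang,AKL}. An analysis of this kind says nothing directly about problems with no growth bound.

For a single function, Grimmer~\cite{G19,G21} closed this gap with a meta-theorem. Until a method finds an $\epsilon$-minimizer, its oracle answers are also those of a function that has been raised near its minimizers and so has growth constant $\epsilon/D^p$. Here $D$ bounds the distance from the iterates to a minimizer. Any rate assuming growth therefore applies to the unmodified method on a general problem. This differs from regularization reductions~\cite{AH} and restarting schemes~\cite{RG}, which change the objective or the algorithm, and from methods designed to adapt to unknown growth~\cite{JTZ}.

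That argument does not extend to sums. The modification has to be divided among the summands, each of which must stay convex and keep its own oracle answers, while a known regularizer cannot be modified at all. Moreover, queries at points where the whole objective is large can determine a summand near the minimizer. A method may thus learn that its problem lacks growth without having approached a solution. This leads to our question: \emph{do rates lift for methods that see the terms of a sum separately, and if so, with which growth constant?} Table~\ref{tab} gives the answer.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|l}
Setting & Output & Growth constant to substitute\\ \hline
One function, unconstrained~\cite{G19,G21} & one model step & $\epsilon/D^p$\\
One smooth function, one constraint & one model step & none$^\star$\\
Constraint, regularizer or sum & envelope point & at least $c\,\epsilon/(D^p\log(\Omega/\epsilon))\ ^\star$\\
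Constraint, regularizer or sum & any & at most $C\,\epsilon/(D^p\log(\Omega/\epsilon))\ ^\star$\\
Regularizer, optimal value given & any & none$^\star$
\end{tabular}
\caption{Substitutions that turn every rate under growth of order $p$ into a general rate. Entries marked $^\star$ are proved here. The constants $c,C$ depend only on $p$, and $\Omega=\sum_iL_iD^2/2$ for smooth summands.}\label{tab}
\end{table}

\paragraph{Our Contribution.}
We prove a lifting theorem for sums (Theorem~\ref{thm:lift}). Its output, the \emph{envelope point}, minimizes the sum of the convex envelopes of the upper models that the method has collected. The loss is one logarithm, whatever the dimension and the number of summands. We then prove that this loss is optimal over all outputs (Theorem~\ref{thm:lower}), using examples in two and three variables. We know of no earlier lifting theorem for composite or splitting methods.

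Constraints are a special case of our setting, and the lifting theorem of~\cite{G21} is stated to include them. Proposition~\ref{prop:fail} gives a counterexample to that statement. The same proposition shows that two other features of the single-function theory are lost for sums: lifting between growth exponents, and covering methods that know the optimal value. Restarting recovers the first of these up to a logarithm (Corollary~\ref{cor:restart}).

Convex envelopes of upper models are the tool of~\cite{G21}. They were used earlier by Azagra, Le Gruyer and Mudarra~\cite{ALM} to extend first-order data, and in dual form by Taylor, Hendrickx and Glineur~\cite{THG}. Minimizing inner approximations of summands is classical~\cite{BY}, and recent work extracts optimal guarantees from the oracle history of a single function~\cite{GW,Hallak}. The new step in our proof is a one-parameter deformation of all the envelopes. Its derivative measures the room available for adding growth, and the logarithm counts the scales of the parameter.

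\paragraph{Outline.}
Section~\ref{sec:results} sets up the model and states the results. Section~\ref{sec:proof} proves the lifting theorem and Section~\ref{sec:lowerproofs} proves the lower bounds. Two sample applications are in the appendix.

\section{Rate Lifting Theorems for Sums}\label{sec:results}
We consider
\begin{equation}\label{eq:problem}
F_*=\min_{x\in\RR^n}F(x),\qquad F=r+f_1+\dots+f_m,
\end{equation}
with a nonempty set of minimizers $X_*$. The function $r$ is closed, proper and convex, and is known to the method. It may be zero, a regularizer, or the indicator $\iota_Q$ of a constraint set. Each $f_i\colon\RR^n\to\RR$ is convex and $(L_i,\eta_i)$-H\"older smooth for some $L_i>0$ and $\eta_i\in[0,1]$, meaning
\[
\|g-g'\|\le L_i\|x-x'\|^{\eta_i}\qquad\text{whenever } g\in\partial f_i(x),\ g'\in\partial f_i(x').
\]
We read $0^0=1$, so $\eta_i=0$ covers Lipschitz summands. Throughout,
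\[
\nu_i=1+\eta_i,\qquad \omega_i(d)=\frac{L_i}{\nu_i}d^{\nu_i},\qquad
\kappa_i=\begin{cases}1&\text{if }\eta_i=1,\\2&\text{if }\eta_i<1.\end{cases}
\]
We say $F$ has $(\alpha,p)$-growth on a set if $F(x)\ge F_*+\alpha\dist(x,X_*)^p$ there. Balls $B(x,D)$ are closed and Euclidean.

\subsection{Formalization of the Lifting Theorem}
An oracle call to $f_i$ produces a point $y$, the value $f_i(y)$ and some $g\in\partial f_i(y)$. The \emph{record} $\cR_i$ is the finite set of pairs $(y,g)$ produced so far. A convex function $h_i$ \emph{matches} $\cR_i$ if $h_i(y)=f_i(y)$ and $g\in\partial h_i(y)$ for all $(y,g)\in\cR_i$. Fix $r$ and $x_0\in\dom r$. Our assumptions on a method $\fom$ are adapted from~\cite{G21}.
\begin{itemize}
\item[(A1)] A run of $T$ iterations produces records $\cR_1,\dots,\cR_m$ and reports a point $x_T$. Every record contains $x_0$ and $x_T$. If $h_1,\dots,h_m$ match the records, the same run is a possible run of $\fom$ on $r+\sum_ih_i$.
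\item[(A2)] All points recorded in the run on $F$ lie in $B(x_*,D)$, for some $x_*\in X_*$ and $D>0$.
\item[(A3)] There are $p\ge\max_i\nu_i$ and a function $K$ with the following property. Let each $h_i$ be convex and $(\kappa_i^4L_i,\eta_i)$-H\"older smooth. Let $H=r+\sum_ih_i$ have $(\alpha,p)$-growth on $B(z,3D)$ for a minimizer $z$, and let $H(x_0)-H(z)\le\Delta$. Then every run on $H$ that has $T\ge K(\Delta,\epsilon,\alpha)$ iterations and records only points of $B(z,3D)$ satisfies $H(x_T)-H(z)\le\epsilon$.
\end{itemize}

\paragraph{On the Scope of (A1)--(A3).}
Assumption (A1) says that the method is deterministic and learns about the $f_i$ only through its records. In particular it is not given $F_*$. Different summands may be queried at different points and different numbers of times. A proximal step $y=\prox_{\rho f_i}(v)$ is allowed, and is recorded as $(y,(v-y)/\rho)$. The reported point may be the last iterate, the best one or an average. Putting it in the records costs one extra call per summand.

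The rate $K$ may depend on $r$, $m$ and the smoothness constants. For smooth summands $\kappa_i=1$, so (A3) uses the true constant $L_i$. For the others it uses $16L_i$. If every $\nu_i$ equals $p$, our proof needs (A3) only for functions $H$ with growth on all of $\RR^n$.

\medskip
Each $(y,g)\in\cR_i$ gives an upper model of $f_i$, and we take the convex envelope of these models:
\begin{equation}\label{eq:U}
M_{i,y,g}(x)=f_i(y)+\langle g,x-y\rangle+\kappa_i\omega_i(\|x-y\|),\qquad
U_i=\conv\min_{(y,g)\in\cR_i}M_{i,y,g}.
\end{equation}
An \emph{envelope point} of the run is any
\[
\hat x_T\in\argmin U,\qquad U=r+U_1+\dots+U_m .
\]
Lemma~\ref{lem:bounds} shows that $U\ge F$ and that such a point exists. Finally, put
\begin{equation}\label{eq:a}
\Omega=\sum_{i=1}^m\omega_i(D),\qquad
N=\max\Big\{1,\Big\lceil\log_2\frac{96\,\Omega}{\epsilon}\Big\rceil\Big\},\qquad
a(\epsilon,D)=\frac{\epsilon}{32\,N\,(3D)^p}.
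\end{equation}

\begin{theorem}\label{thm:lift}
Let $\fom$ satisfy (A1)--(A3), let $F(x_0)-F_*\le\Delta$ and let $\epsilon>0$. After any
\[
T\ge K\big(\Delta,\ \epsilon/2,\ a(\epsilon,D)\big)
\]
iterations on~\eqref{eq:problem}, the envelope point satisfies $F(\hat x_T)\le U(\hat x_T)\le F_*+\epsilon$.
\end{theorem}

Finding $\hat x_T$ is a convex program involving $r$ and the records. It needs no further call to any $f_i$ and no knowledge of $\epsilon$, $D$ or $K$. For a smooth summand with record $\{(y_k,g_k)\}$, completing squares gives
\[
U_i(x)=\min_{\lambda\ge0,\ \sum_k\lambda_k=1}\ \sum_k\lambda_k\Big(f_i(y_k)-\frac{\|g_k\|^2}{2L_i}\Big)+\frac{L_i}{2}\Big\|x-\sum_k\lambda_k\Big(y_k-\frac{g_k}{L_i}\Big)\Big\|^2 .
\]
So for $m=1$ and $\eta_1=1$,
\[
\hat x_T=\prox_{r/L_1}\Big(\sum_k\lambda_k\,(y_k-g_k/L_1)\Big)
\]
for the best weights $\lambda$. The auxiliary points $x_k'$ of~\cite{G21} are the cases in which $\lambda$ is a vertex of the simplex. When $r=0$ a vertex is optimal. In general it is not.

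\subsection{Lifting Between Growth Exponents via Restarting}
Let $\epsilon_j=2^j\epsilon$ and $J=\lceil\log_2(\Delta/\epsilon)\rceil$. Consider the following conceptual scheme, modeled on that of~\cite{G21}. For $j=J-1,\dots,0$, run $\fom$ until its envelope point is an $\epsilon_j$-minimizer, and then restart from that point with empty records.

\begin{corollary}\label{cor:restart}
Suppose (A1) and (A3) hold, with one function $K$, for every starting point and radius. Suppose every run on $F$ from a $2\epsilon_j$-minimizer satisfies (A2) with radius $D_j$. Then the scheme finds an $\epsilon$-minimizer within
\[
\sum_{j=0}^{J-1}\big\lceil K\big(2\epsilon_j,\ \epsilon_j/2,\ a(\epsilon_j,D_j)\big)\big\rceil
\]
iterations. In particular, let $F$ have $(\alpha,q)$-growth on $\RR^n$ with $q>p$, and let (A2) hold with radius $\beta\dist(x_0,X_*)$ from every $x_0$. Then one may take $D_j=\beta(2\epsilon_j/\alpha)^{1/q}$, for which
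\[
a(\epsilon_j,D_j)\ge\frac{\alpha^{p/q}\,\epsilon_j^{1-p/q}}{64\,(3\beta)^pN_j},
\]
where $N_j$ is the value of $N$ at $(\epsilon_j,D_j)$.
\end{corollary}
\begin{proof}
Stage $j$ begins at a $2\epsilon_j$-minimizer, so Theorem~\ref{thm:lift} bounds its length by the $j$th term. Under $(\alpha,q)$-growth, such a point is within $(2\epsilon_j/\alpha)^{1/q}$ of $X_*$. Substituting into~\eqref{eq:a} and using $2^{p/q}\le2$ gives the last claim.
\end{proof}

\subsection{Lower Bounds on What Can Be Lifted}\label{sec:lower}
An \emph{obstruction at level $\bar\alpha$} for accuracy $\epsilon$ consists of a function $r$, a finite list of oracle calls including calls at $x_0$, and two instances $F^0,F^1$ giving the same answers to these calls, such that
\begin{itemize}
\item[(O1)] no point is an $\epsilon$-minimizer of both $F^0$ and $F^1$;
\item[(O2)] no instance that matches these answers, and is as smooth as (A3) requires, has $(\alpha,p)$-growth as in (A3) with $\alpha>\bar\alpha$.
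\end{itemize}
An obstruction rules out every lifting theorem that substitutes a constant larger than $\bar\alpha$. To see this, take any method satisfying (A1) and (A3), such as the proximal gradient method when the summands are smooth, and any integer $T_0$. Modify the method so that it first spends $k_0$ iterations on the listed calls. If it receives the listed answers, it \emph{stalls} at $x_0$ for $T_0$ iterations. In either case it then starts the original method. By (O2), the modified method has the rate
\begin{equation}\label{eq:stall}
K'(\Delta',\epsilon',\alpha)=k_0+K(\Delta',\epsilon',\alpha)+\begin{cases}0&\text{if }\alpha>\bar\alpha,\\T_0&\text{if }\alpha\le\bar\alpha.\end{cases}
\end{equation}
Its first $k_0+T_0$ iterations are identical on $F^0$ and $F^1$. By (O1), any output computed from them fails on one of the two. Yet $T_0$ is arbitrary, and the values of $K'$ at $\alpha>\bar\alpha$ do not depend on it.

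\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le10^{-3}$. In each of the following settings, with $L_i=1$, $D=4$ and any $p\ge\max_i\nu_i$, there is an obstruction at level
\[
\bar\alpha=\frac{20\cdot4^p\,\epsilon}{\ln(1/\epsilon)} .
\]
\begin{itemize}
\item[(a)] A regularizer: $n=2$, $m=1$ and any $\eta_1\in[0,1]$, using two calls.
\item[(b)] A constraint: $n=3$, $m=1$, $\eta_1=1$ and $r=\iota_Q$, using two calls in $Q$.
\item[(c)] Two smooth summands: $n=2$, $m=2$, $\eta_1=\eta_2=1$ and $r=0$.
\end{itemize}
\end{theorem}

In these settings $4\le\Omega\le16$, so $\bar\alpha$ and $a(\epsilon,D)$ agree up to a factor depending only on $p$. The stalling method is artificial, and the theorem does not say that any standard method suffers the logarithm. It says that the logarithm cannot be avoided by an argument using only (A1)--(A3).

The next result shows that the other differences from~\cite{G21} are forced as well.

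\begin{proposition}\label{prop:fail}
The following hold with $m=1$, $L_1=1$ and $D=3$.
\begin{itemize}
\item[(i)] \emph{One model step does not suffice.} Let $\eta_1=1$ and $0<\gamma\le1$. There are a polytope $Q\subset\RR^3$, a linear function $f$ and four calls in $Q$ that satisfy (O2) with $r=\iota_Q$ and $\bar\alpha=9\gamma$. From each of the four points, the projected gradient step has objective gap larger than $1/4$.
\item[(ii)] \emph{Growth of a higher order does not help.} Let $\eta_1=0$, $p=1$ and $\epsilon\le1/36$. There is an obstruction at level $9\epsilon/2$ in which both instances have $(1,2)$-growth.
\item[(iii)] \emph{The optimal value cannot be given to the method.} Let $\eta_1=1$ and $\epsilon<2^{-p-3}$. If $F_*$ is counted among the answers, there is an obstruction at level $0$.
\end{itemize}
\end{proposition}

Theorem~2.1 of~\cite{G21} asserts, for a smooth function over a convex set, that the projected gradient step $x_k'$ from some iterate $k\le K(\Delta,\epsilon,\epsilon/D^p)$ is an $\epsilon$-minimizer. Take $p=2$, $\epsilon=1/4$ and $9\gamma<\epsilon/D^2$ in part (i), and let projected gradient descent stall as in~\eqref{eq:stall}. This contradicts the assertion. The gap in the proof is in Lemma~3.3 of that paper, where the models are bounded below only on $Q$ but their convex envelope is formed over $\RR^n$. The example does not affect the unconstrained case. In part (ii), the second lifting theorem of~\cite{G21} would suggest the constant $\sqrt\epsilon$. So the restarts in Corollary~\ref{cor:restart} cannot be dropped.

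\section{Proof of the Rate Lifting Theorem~\ref{thm:lift}}\label{sec:proof}
We first collect some standard facts on smoothness. Fix $\eta$, with $\nu$ and $\kappa$ defined as before. Let $\cS(L)$ be the set of convex $h\colon\RR^n\to\RR$ such that, for all $x,d\in\RR^n$ and $\theta\in[0,1]$,
\begin{equation}\label{eq:three}
\theta h(x+(1-\theta)d)+(1-\theta)h(x-\theta d)\le h(x)+\theta(1-\theta)\tfrac L\nu\|d\|^\nu .
\end{equation}

\begin{lemma}\label{lem:smooth}
\begin{itemize}
\item[(i)] Every $(L,\eta)$-H\"older smooth convex function is in $\cS(L)$, and $\frac L\nu\|\cdot\|^\nu\in\cS(\kappa L)$.
\item[(ii)] Every $h\in\cS(L)$ is $(\kappa L,\eta)$-H\"older smooth and satisfies
\begin{equation}\label{eq:upper}
h(x+d)\le h(x)+\langle g,d\rangle+\tfrac L\nu\|d\|^\nu\qquad\text{for all }g\in\partial h(x).
\end{equation}
\item[(iii)] Let $h_1,\dots,h_k\in\cS(L)$, and let $\Lambda$ be a set of probability vectors. If the function
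\[
h(x)=\inf\Big\{\sum_j\lambda_jh_j(x+e_j)\ :\ \lambda\in\Lambda,\ \sum_j\lambda_je_j=0\Big\}
\]
is finite and convex, then $h\in\cS(L)$. In particular this applies to $\conv\min_jh_j$ when it is finite.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For a selection $g(\cdot)$ of subgradients, the left side of~\eqref{eq:three} minus $h(x)$ equals
\[
\theta(1-\theta)\int_0^1\langle g(x+t(1-\theta)d)-g(x-t\theta d),\,d\rangle\,dt\le\theta(1-\theta)\tfrac L\nu\|d\|^\nu .
\]
For the second claim, we check that $\|\cdot\|^\nu/\nu$ is $(2^{1-\eta},\eta)$-H\"older smooth. This is clear for $\eta=0$. For $\eta>0$, square the inequality and fix $\|x\|$ and $\|x'\|$. The left side is then affine in $\langle x,x'\rangle$ and the right side is concave. So it suffices to check collinear points, where it reads $|a^\eta-b^\eta|\le2^{1-\eta}|a-b|^\eta$ or $a^\eta+b^\eta\le2^{1-\eta}(a+b)^\eta$ for $a,b\ge0$. Both hold.

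(ii) Apply~\eqref{eq:three} at $x+\theta d$ and let $\theta\downarrow0$. This gives~\eqref{eq:upper} wherever $h$ is differentiable. It extends to all subgradients, because $\partial h(x)$ is the closed convex hull of the limits of gradients at points tending to $x$~\cite[Theorem 25.6]{Rock}. Now let $g\in\partial h(x)$ and $g'\in\partial h(x')$. Using~\eqref{eq:upper} twice,
\[
h(x)+\langle g,x'+d-x\rangle\le h(x'+d)\le h(x)+\langle g,x'-x\rangle+\langle g',d\rangle+\tfrac L\nu\big(\|x'-x\|^\nu+\|d\|^\nu\big).
\]
Maximizing over $\|d\|=\|x'-x\|$ gives $\|g-g'\|\le\frac{2L}\nu\|x-x'\|^\eta$, and $2/\nu\le\kappa$. If $x=x'$, let $\|d\|\downarrow0$ instead.

(iii) Inequality~\eqref{eq:three} is preserved by translations, convex combinations and infima.
\end{proof}

We also use the fact that $x\mapsto x-\nabla h(x)/L$ is nonexpansive when $h$ is convex with $L$-Lipschitz gradient, and we write $h^*(g)=\sup_x\{\langle g,x\rangle-h(x)\}$ for the Fenchel conjugate.

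\subsection{Proof of Theorem~\ref{thm:lift}}
Choose $g_i^*\in\partial f_i(x_*)$ with $-\sum_ig_i^*\in\partial r(x_*)$. Subtract the corresponding tangent from each $f_i$ and add it to $r$. This changes neither $F$ nor $U$, and we undo it on the functions $h_i$ below before invoking (A1) and (A3). After a translation and a constant shift, we may assume
\begin{equation}\label{eq:normal}
x_*=0,\qquad F_*=0,\qquad f_i\ge f_i(0)=0,\qquad r\ge r(0)=0 .
\end{equation}

Adding the model at the minimizer to the envelope $U_i$, as~\cite{G21} does for a single function, gives
\[
V_i=\conv\min\{U_i,\ \kappa_i\omega_i(\|\cdot\|)\}.
\]
The sum $r+\sum_iV_i$ need not have growth. We therefore deform $V_i$ into $U_i$ through the epigraphical averages
\[
P_i^\tau(x)=\inf\{\tau V_i(v)+(1-\tau)U_i(u)\ :\ \tau v+(1-\tau)u=x\},\qquad 0<\tau\le1,
\]
and follow the optimal value
\[
\phi(\tau)=\min_x\Big\{r(x)+\sum_iP_i^\tau(x)\Big\}.
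\]
Three lemmas describe this deformation. The first controls it, the second finds a value of $\tau$ at which the summands have room to be raised, and the third turns that room into growth.

\begin{lemma}\label{lem:bounds}
For all $i$, $\tau$ and $x$,
\[
\max\{f_i(x),\ \omega_i((\|x\|-D)_+)\}\le V_i(x)\le P_i^\tau(x)\le U_i(x)\le4P_i^\tau(x)+48\,\tau\,\omega_i(D).
\]
Moreover, $U_i$ and $P_i^\tau$ match $\cR_i$ and lie in $\cS(\kappa_i^2L_i)$.
\end{lemma}

In particular, the minima of $U$ and of $r+\sum_iP_i^\tau$ are attained.

\begin{lemma}\label{lem:slack}
Suppose $\min U>\epsilon$. Then there are $\tau\in(0,1]$, a point $z\in B(0,2D)$, affine functions $\ell_i\le P_i^\tau$ with $\ell_i(z)=P_i^\tau(z)$, and numbers $s_i\ge0$ such that
\[
z\text{ minimizes }r+\sum_i\ell_i,\qquad r(z)+\sum_i\ell_i(z)\le\frac\epsilon8,\qquad U_i\ge\ell_i+s_i,\qquad\sum_is_i\ge\frac{\epsilon}{8N}.
\]
\end{lemma}

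\begin{lemma}\label{lem:growth}
With these data, for each $i$ there is a $(\kappa_i^4L_i,\eta_i)$-H\"older smooth convex function $h_i\ge f_i$ that matches $\cR_i$ and satisfies $h_i(z)=\ell_i(z)$ and
\[
h_i(x)\ge\ell_i(x)+\frac{s_i}{4}\Big(\frac{\|x-z\|}{3D}\Big)^{\nu_i}\qquad\text{for all }x\in\RR^n .
\]
\end{lemma}

These lemmas imply the theorem. Suppose $\min U>\epsilon$, and let $H=r+\sum_ih_i$. Then $0\le H(z)\le\epsilon/8$, and for $x\in B(z,3D)$,
\[
H(x)-H(z)\ge\frac14\sum_is_i\Big(\frac{\|x-z\|}{3D}\Big)^{\nu_i}\ge a(\epsilon,D)\,\|x-z\|^p .
\]
If every $\nu_i$ equals $p$, this holds on all of $\RR^n$. By (A1), the given run is also a run on $H$. Its recorded points lie in $B(0,D)\subseteq B(z,3D)$, and $H(x_0)-H(z)\le F(x_0)\le\Delta$. So (A3) gives $H(x_T)\le\epsilon/8+\epsilon/2$. But $x_T$ is in every record, so $H(x_T)=F(x_T)=U(x_T)>\epsilon$. This contradiction proves Theorem~\ref{thm:lift}. \qed

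\subsubsection{Proof of Lemma~\ref{lem:bounds}}
We drop the index $i$ from $f,L,\eta,\omega,\kappa,M,U,V,P$. By~\eqref{eq:upper} and~\eqref{eq:normal}, each model $M_{y,g}$ and the function $\kappa\omega(\|\cdot\|)$ lie above $f$. They also lie above the convex function $\omega((\|x\|-D)_+)$. For $\kappa\omega(\|\cdot\|)$ this is clear. For $\eta<1$,
\[
M_{y,g}(x)\ge f(x)+\omega(\|x-y\|)\ge\omega((\|x\|-D)_+).
\]
For $\eta=1$, the model is a quadratic with Hessian $LI$ and nonnegative minimum. Its minimizer $y-g/L$ has norm at most $\|y\|\le D$ by nonexpansiveness, which gives the same bound. Both lower bounds pass to the convex envelope $V$.

Taking $u=v=x$ gives $P^\tau\le U$, and convexity of $V\le U$ gives $P^\tau\ge V$. A convex function between $f$ and $U$ equals $f$ at each recorded point, so it has the recorded subgradients there. The models lie in $\cS(\kappa^2L)$ by Lemma~\ref{lem:smooth}(i). Hence $U$, $V$ and $P^\tau$ do too, by Lemma~\ref{lem:smooth}(iii).

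For the last inequality, fix $v$ and put $e=(\|v\|-D)_+$. Any one model gives
\[
U(v)\le f(v)+\kappa\omega(\|v\|+D)\le3\omega(e+2D)\le4\omega(e)+48\omega(D)\le4V(v)+48\omega(D).
\]
Here we used $(e+2D)^\nu\le\frac43e^\nu+4(2D)^\nu$, which follows from convexity and $\nu\le2$. If $x=\tau v+(1-\tau)u$, then since $U\ge0$,
\[
U(x)\le\tau U(v)+(1-\tau)U(u)\le4\big(\tau V(v)+(1-\tau)U(u)\big)+48\tau\omega(D).
\]
Take the infimum over $u$ and $v$. \qed

\subsubsection{Proof of Lemma~\ref{lem:slack}}
Fix $\tau\in(0,1]$ and a minimizer $z$ of $r+\sum_iP_i^\tau$. Since the $P_i^\tau$ are finite, there are $g_i\in\partial P_i^\tau(z)$ with $-\sum_ig_i\in\partial r(z)$. Put
\[
\ell_i(x)=\langle g_i,x\rangle-(P_i^\tau)^*(g_i),\qquad s_i=(P_i^\tau)^*(g_i)-U_i^*(g_i).
\]
Then $\ell_i$ is tangent to $P_i^\tau$ at $z$, and $z$ minimizes $r+\sum_i\ell_i$ with value $\phi(\tau)$. The number $s_i$ is finite and nonnegative because $P_i^\tau\le U_i$. Fenchel's inequality gives $U_i\ge\ell_i+s_i$.

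The definition of $P_i^\tau$ gives $(P_i^\tau)^*=\tau V_i^*+(1-\tau)U_i^*$. So $s_i=\tau(V_i^*(g_i)-U_i^*(g_i))$, and for any $\tau'\in(0,1]$,
\[
(P_i^{\tau'})^*(g_i)=(P_i^\tau)^*(g_i)+(\tau'/\tau-1)s_i .
\]
Thus $P_i^{\tau'}\ge\ell_i-(\tau'/\tau-1)s_i$. Summing over $i$, adding $r$ and minimizing yields
\begin{equation}\label{eq:tangent}
\phi(\tau')\ge\phi(\tau)-\Big(\frac{\tau'}\tau-1\Big)\sum_is_i .
\end{equation}
So $\phi$ has a supporting line of nonpositive slope at every $\tau$. It is therefore nonincreasing on $(0,1]$ and continuous on $(0,1)$.

It remains to choose $\tau$. First note that $\epsilon<\min U\le U(0)\le2\Omega$. Next,
\begin{equation}\label{eq:phi}
\max\Big\{0,\ \frac\epsilon4-12\tau\Omega\Big\}\le\phi(\tau)\le(1-\tau)\min U .
\end{equation}
The lower bound follows from Lemma~\ref{lem:bounds} and $r\ge0$. For the upper bound, evaluate at $x=(1-\tau)\hat x_T$ with $v=0$ and $u=\hat x_T$, using $V_i(0)=r(0)=0$.

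By~\eqref{eq:phi} and continuity, some $\tau_0\in[\epsilon/(96\Omega),1)$ has $\phi(\tau_0)=\epsilon/8$. Let $\tau_j=\min\{1,2^j\tau_0\}$. Then $\tau_N=1$ and $\phi(\tau_N)=0$, so some $j<N$ has
\[
\phi(\tau_j)-\phi(\tau_{j+1})\ge\frac{\epsilon}{8N}.
\]
Take $\tau=\tau_j$. Inequality~\eqref{eq:tangent} with $\tau'=\tau_{j+1}\le2\tau$ gives $\sum_is_i\ge\epsilon/(8N)$. Finally,
\[
\sum_i\omega_i((\|z\|-D)_+)\le\phi(\tau)\le\frac\epsilon8<\sum_i\omega_i(D),
\]
so $\|z\|<2D$. \qed

\subsubsection{Proof of Lemma~\ref{lem:growth}}
Drop the index $i$ again, and write $P=P^\tau$, $R=3D$ and $\rho=\|x-z\|/R$. Define
\[
\widetilde M_{y,g}(x)=f(y)+\langle g,x-y\rangle+\kappa^2\omega(\|x-y\|),\qquad
\widetilde M_z(x)=\ell(x)+\kappa^2\omega(\|x-z\|),
\]
and let $h$ be the convex envelope of the minimum of $\widetilde M_z$ and all $\widetilde M_{y,g}$ with $(y,g)\in\cR$.

Since $P\in\cS(\kappa^2L)$ matches $\cR$, these models all lie above $P$ by~\eqref{eq:upper}. So $h\ge P\ge f$. Each model touches $P$ at its center, so $h$ matches $\cR$ and $h(z)=P(z)=\ell(z)$. By Lemma~\ref{lem:smooth}, $h$ lies in $\cS(\kappa^3L)$ and is $(\kappa^4L,\eta)$-H\"older smooth.

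Every recorded point $y$ has $\|y-z\|\le R$. Hence, by~\eqref{eq:upper},
\begin{equation}\label{eq:s}
s\le U(y)-\ell(y)=P(y)-\ell(y)\le\kappa^2\omega(R).
\end{equation}
This gives $\widetilde M_z(x)-\ell(x)\ge s\rho^\nu$. For the other models we claim
\begin{equation}\label{eq:claim}
\widetilde M_{y,g}(x)-\ell(x)\ge s+\kappa\,\omega\big((\|x-z\|-R)_+\big).
\end{equation}
Indeed, $M_{y,g}\ge U\ge\ell+s$. If $\eta<1$, then $\widetilde M_{y,g}=M_{y,g}+2\omega(\|\cdot-y\|)$, which gives~\eqref{eq:claim}. If $\eta=1$, then $\widetilde M_{y,g}-\ell=M_{y,g}-\ell$ is a quadratic with Hessian $LI$ and minimum at least $s$. Its minimizer is $y-(\nabla P(y)-\nabla P(z))/L$, which is within $\|y-z\|\le R$ of $z$ by nonexpansiveness. This again gives~\eqref{eq:claim}.

Combining~\eqref{eq:s} and~\eqref{eq:claim},
\[
\widetilde M_{y,g}(x)-\ell(x)\ge\frac s2\big(1+(\rho-1)_+^\nu\big)\ge\frac s4\rho^\nu .
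\]
So every model lies above the convex function $\ell+\frac s4\rho^\nu$, and therefore so does $h$. \qed

\section{Proofs of the Lower Bounds}\label{sec:lowerproofs}
\subsection{Proof of Theorem~\ref{thm:lower}}
All three examples use a logarithmic barrier, which changes by the same small amount at each of its many scales. Let
\[
c=\frac{4\epsilon}{\ln(1/\epsilon)}\le0.58\,\epsilon,\qquad S=[0,1]\times[-1,1],\qquad
r_0(u)=-c\ln(u_1+\epsilon)+4cu_2+\iota_S(u).
\]
Let $q_\sigma=(0,\sigma)$ for $\sigma=\pm1$. On $S$ we have $-3\epsilon\le r_0\le7\epsilon$. The minimum of $r_0$ is at $(1,-1)$, and $r_0(q_{-1})\le\min\{4\epsilon,\ \min r_0+5\epsilon\}$. We need two further properties. First, for $u\in S$,
\begin{equation}\label{eq:half}
r_0\Big(\frac{u+q_\sigma}2\Big)\le r_0(u)+c\ln2+2c(\sigma-u_2).
\end{equation}
Second, if $u\in S$ and $u_1\le4.9\sqrt\epsilon$, then $u_1+\epsilon\le5\sqrt\epsilon$, and so
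\begin{equation}\label{eq:far}
r_0(u)-\min r_0\ge c\ln\frac1{5\sqrt\epsilon}=2\epsilon-c\ln5>\epsilon .
\end{equation}
The two unknown functions are $f^0=0$ and $f^1(u)=(u_1)_+^\nu/\nu$. Both are $(1,\eta)$-H\"older smooth, and both return value $0$ and subgradient $0$ at $q_{\pm1}$. Any convex $h$ matching these answers is nonnegative, and
\begin{equation}\label{eq:hhalf}
h\big((u+q_\sigma)/2\big)\le h(u)/2\le h(u).
\end{equation}

\subsubsection{A regularizer.}
Take $F^j=r_0+f^j$ and $x_0=q_{-1}$, with calls at $q_{\pm1}$. If $u$ is an $\epsilon$-minimizer of $F^1$, then
\[
u_1^2/2\le f^1(u)\le r_0(q_{-1})+\epsilon-\min r_0\le6\epsilon .
\]
So $u_1\le\sqrt{12\epsilon}$, and by~\eqref{eq:far} the point $u$ is not an $\epsilon$-minimizer of $F^0$. This is (O1).

For (O2), let $h$ match the answers and let $u$ minimize $H=r_0+h$. By~\eqref{eq:half} and~\eqref{eq:hhalf},
\begin{equation}\label{eq:key}
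H\big((u+q_\sigma)/2\big)\le\min H+c+2c(\sigma-u_2).
\end{equation}
With $\sigma=-1$, this shows that every minimizer has $u_2\le-1/2$. With $\sigma=1$, it gives a point with nonnegative second coordinate and objective gap at most $5c$. That point is at distance at least $1/2$ from all minimizers. Hence $\alpha\le5c\cdot2^p\le\bar\alpha$.

\subsubsection{A constraint.}
Let $Q=\{(u,w):r_0(u)\le w\le1\}$, and take the objectives $w+f^j(u)$ with $\eta=1$. The calls are at $(q_{\pm1},7\epsilon)\in Q$, and $x_0$ is one of these points. Minimizing over $w$ reduces (O1) to the previous case.

A matching objective has the form $H=w+e(u,w)$ on $Q$. Here $e$ is convex and nonnegative, has $1$-Lipschitz gradient, and vanishes at the two queried points. Let $(u,w)$ minimize $H$ over $Q$, so that $r_0(u)\le w\le7\epsilon$. Let $(\bar u,\bar w)$ be the midpoint of $(u,w)$ and $(q_\sigma,7\epsilon)$, and put $\delta=\bar w-r_0(\bar u)\in[0,10\epsilon]$. Both points $(\bar u,\bar w\pm\delta)$ lie in $Q$. Smoothness and convexity give
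\[
e(\bar u,\bar w-\delta)\le2e(\bar u,\bar w)-e(\bar u,\bar w+\delta)+\delta^2\le e(u,w)+100\epsilon^2\le e(u,w)+c/4 .
\]
Since $\bar w-\delta=r_0(\bar u)$ and $\ln2+1/4<1$, inequality~\eqref{eq:half} yields
\[
H(\bar u,\bar w-\delta)\le\min_QH+c+2c(\sigma-u_2).
\]
We conclude as after~\eqref{eq:key}. This argument uses the smoothness of $e$ only on $Q$.

\subsubsection{Two smooth summands.}
Let $f_1$ be $f^0$ or $f^1$ with $\eta=1$, and let
\[
f_2(v)=\min_u\{r_0(u)+\tfrac12\|v-u\|^2\}.
\]
This Moreau envelope is convex with $1$-Lipschitz gradient, and $\min f_2=\min r_0$. Take $x_0=q_{-1}$. Call both summands at $q_{\pm1}$, and call $f_2$ on a finite $(\sqrt c/2)$-net of $B(0,2)$.

Suppose $v$ is an $\epsilon$-minimizer of both instances, and let $u=\prox_{r_0}(v)$. The instance with $f^1$ gives $v_1\le\sqrt{12\epsilon}$ as before. The instance with $f^0$ gives $\|v-u\|\le\sqrt{2\epsilon}$ and $r_0(u)\le\min r_0+\epsilon$. Since $\sqrt{12}+\sqrt2<4.9$, this contradicts~\eqref{eq:far}. So (O1) holds.

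Now let $H=h_1+h_2$ match the answers. Smoothness gives $|h_2-f_2|\le c/8$ on $B(0,2)$. On the boundary of this ball, $H\ge\frac12(2-\sqrt2)^2-4\epsilon$, whereas $H(q_{-1})\le4\epsilon$. So all minimizers of $H$ lie inside the ball. Let $v$ be one of them, and let $u=\prox_{r_0}(v)$. Then
\[
\tfrac12\|v-u\|^2=f_2(v)-r_0(u)\le4\epsilon+c/8+3\epsilon\le8\epsilon,
\]
so $\|v-u\|<0.13$. Use $(u+q_\sigma)/2$ as a trial point in the definition of $f_2((v+q_\sigma)/2)$. Together with~\eqref{eq:half} and~\eqref{eq:hhalf}, this gives
\[
H\big((v+q_\sigma)/2\big)\le\min H+c\ln2+c/4+2c(\sigma-u_2)\le\min H+c+2c(\sigma-u_2).
\]
With $\sigma=-1$ we get $u_2\le-1/2$, so every minimizer has $v_2\le-0.37$. With $\sigma=1$ we get a point with second coordinate at least $-0.07$ and objective gap at most $5c$. Hence $\alpha\le5c\cdot4^p=\bar\alpha$.

In all three examples, the queried points and the points used to bound $\alpha$ are within $D=4$ of every minimizer. \qed

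\subsection{Proof of Proposition~\ref{prop:fail}}
\subsubsection{Part (i).}
Take the thin prism and linear function
\[
Q=\{(x,y,w):\gamma|x|\le w\le\gamma,\ |y|\le1\},\qquad f(x,y,w)=\frac{w}{2\gamma}+3\gamma y .
\]
The diameter of $Q$ is at most $3$. Make the calls at the four top vertices $(\pm1,\pm1,\gamma)$.

If $h$ matches the answers, then $e=h-f$ is convex and nonnegative on $Q$, and it vanishes on the top face. Its gradient vanishes at the four vertices, so $\|\nabla e\|\le3$ on $Q$. Therefore $e\le3\gamma$ on $Q$. It follows that $-3\gamma\le\min_Qh\le h(0,-1,0)\le0$. Since $h\ge3\gamma y$, all minimizers have $y\le0$. The point $(0,1,0)$ is thus at distance at least $1$ from them, and its objective gap is at most $9\gamma$. This proves (O2).

The projected gradient step from a top vertex has $(|x|,w)=(t,\gamma t)$, where $t\in[0,1]$ minimizes $t/2+(1+\gamma^2)(1-t)^2/2$. So $t=1-1/(2+2\gamma^2)>1/2$, and the objective gap is at least $t/2>1/4$.

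\subsubsection{Part (ii).}
Let $b=3\sqrt\epsilon\le1/2$, and let $r(u)=(u_1-b)^2+u_2^2$ on $[-1,1]^2$ and $+\infty$ elsewhere. Take $f^0=0$ and $f^1=(u_1)_+$, with calls at $q_{\pm1}$ as before. Both instances have $(1,2)$-growth, and their minimizers are $(b,0)$ and $(0,0)$. These are more than $2\sqrt\epsilon$ apart, which gives (O1).

For a matching $h$, the function $r+h$ has a unique minimizer $u$, and $h\le h(u)$ on the segment from $u$ to $q_\sigma$. So $(\alpha,1)$-growth forces
\[
\alpha\|q_\sigma-u\|\le\langle2(u_1-b,u_2),\,q_\sigma-u\rangle .
\]
Adding the cases $\sigma=\pm1$ gives $2\alpha\le4u_1(b-u_1)-4u_2^2\le b^2=9\epsilon$.

\subsubsection{Part (iii).}
Let $r(u)=(1-u_1)^{p+1}+\iota_S(u)$ and $f^\pm(u)=(u_2\mp u_1)^2/4$, with one call at the origin. Both instances answer with value $0$ and gradient $0$, and both have optimal value $0$. On $S$ their objectives add up to
\[
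2(1-u_1)^{p+1}+\|u\|^2/2\ge2^{-p-2},
\]
which gives (O1).

Suppose $h$ matches the answers and $H=r+h$ has minimum $0$. Since $h\ge0$, every minimizer $u$ has $u_1=1$ and $h(u)=0$. By convexity, $H(tu)=(1-t)^{p+1}$ for $t\in[0,1]$, while $tu$ is at distance at least $1-t$ from all minimizers. Letting $t\uparrow1$ excludes every $\alpha>0$. \qed

\appendix
\section{Application to FISTA with Adaptive Restarts}
Let $m=1$, $\eta_1=1$ and $L=L_1$. Write $y^+=\prox_{r/L}(y-\nabla f_1(y)/L)$ and $G(y)=L(y-y^+)$. Alamo, Krupa and Limon~\cite{AKL} give a restart rule for FISTA that uses neither $F_*$ nor a growth constant, and they analyze it under quadratic growth. Their Property~3 shows that under $(\alpha,2)$-growth, a restart point $y$ with $\|G(y)\|^2\le L\delta$ is reached within
\[
16\sqrt{L/(2\alpha)}\,\big\lceil\ln(1+2\Delta/\delta)\big\rceil
\]
iterations. The standard inequality $F(y^+)-F_*\le\|G(y)\|\dist(y^+,X_*)+\|G(y)\|^2/(2L)$, combined with growth, gives $F(y^+)-F_*\le(1+L/\alpha)\delta$. Reporting the best of the points $y^+$, we obtain for $\alpha\le L/2$ the rate
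\[
K(\Delta,\epsilon,\alpha)=O\Big(\sqrt{L/\alpha}\,\log\Big(2+\frac{L\Delta}{\alpha\epsilon}\Big)\Big).
\]
The iterates and extrapolated points of FISTA are convex combinations of its starting point and its auxiliary points, and these are no farther from $x_*$ than the starting point~\cite[Lemma 4.1]{BT}. So (A2) holds across restarts with $D=\|x_0-x_*\|$. By Theorem~\ref{thm:lift}, on every convex composite problem and for $\epsilon\le LD^2$, the envelope point of this method is an $\epsilon$-minimizer after
\[
O\Big(\sqrt{LD^2/\epsilon}\ \log^{3/2}\Big(2+\frac{LD^2+\Delta}{\epsilon}\Big)\Big)
\]
iterations. The restart rule therefore preserves acceleration, up to logarithms, when its growth assumption fails.

\section{Application to Incremental Aggregated Gradients}
Let all summands be smooth, with $L=\sum_iL_i$, and let $r$ be subdifferentiable on a domain of diameter $D$. The proximal incremental aggregated gradient method takes proximal gradient steps using summand gradients that are at most $b$ iterations old, according to a fixed schedule. Zhang~\cite[Theorem 1]{Zhang} proves that under $(\mu/2,2)$-growth,
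\[
F(x_k)-F_*\le(1+\rho\mu)^{-k}\Big(F(x_0)-F_*+\frac{\dist(x_0,X_*)^2}{2\rho}\Big)
\]
whenever the stepsize satisfies $(1+\rho\mu)^{b+1}\le1+\mu/(L(b+1))$. For $\mu\le L$, the stepsize $\rho=1/(2L(b+1)^2)$ qualifies, and it does not depend on $\mu$. Theorem~\ref{thm:lift} then gives the general rate $(b+1)^2LD^2/\epsilon$, up to logarithmic factors. A direct analysis gives a sharper bound for this particular method~\cite{FJ}. The example shows that the $1/\epsilon$ rate, up to logarithms, already follows from the linear one, although the method queries its summands at different points.

\end{document}
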